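\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\title{When does a non-fiduciary market maker out-earn the insider?\\ Linear equilibria with frequent auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyle's (1985) Gaussian model with $N$ equally spaced auctions is studied under the price rule of Aase and \O ksendal (2019). The price is the fair value plus a fee proportional to the accumulated order flow, at a given rate that declines to zero. Linear equilibria always exist, and as $N\to\infty$ they all have the same explicit limit, in which the insider earns more than the market maker. For the fee rate $\kappa(T-t)$ there is a critical level $\kappa^*$ above which, in the limit, the insider at first reveals nothing and only absorbs the noise orders. With $N$ auctions, the market maker overtakes her at a fee level asymptotic to $\kappa^*(N/4)^{3/8}$.
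\end{abstract}

\section{Introduction}

In Kyle's (1985) model the market maker breaks even, and whatever the noise traders lose goes to the insider. Aase and Gjesdal (2016), for one auction, and Aase and \O ksendal (2019), in continuous time, let the market maker charge a fee that depends on the order flow. Both papers report that a modest fee can give him a larger profit than a perfectly informed insider.

The dynamic fee of Aase and \O ksendal has a special feature: it is proportional to the \emph{accumulated} order flow. After the noise traders have bought, the price stays above the fair value until somebody sells, and the seller collects the fee. The insider can therefore compete with the market maker in his own business. In doing so she removes the noise from the price, and this changes what her information is worth. How does she divide her effort between the two activities? And does the ranking of the two profits depend on how often she can trade?

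We answer these questions for the linear equilibria of the Gaussian model with $N$ auctions, in which the insider may deviate to any square integrable strategy. The fee rate $k(t)$ is given, continuous and non-increasing, with $k(T)=0$. Let $\sigma_v^2$ be the variance of the asset value and $\sigma^2$ the variance rate of the noise orders. Define the level $\Lambda$ by the ``water-filling'' equation
\[
\sigma^2\int_0^T(\Lambda-k(t))_+^2\,dt=\sigma_v^2 .
\]
We show that as $N\to\infty$ the price impact at time $t<T$ tends to $\max(\Lambda,k(t))$. No information is revealed while the fee rate is above $\Lambda$. The insider's limiting profit exceeds the market maker's by exactly $\sigma_v^2/\Lambda$, however large the fee.

The market maker can thus win only because auctions are infrequent. For the schedule $k(t)=\kappa(T-t)$ we determine when he does. The phase without price discovery appears when $\kappa$ passes
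\[
\kappa^*=\frac{\sqrt3\,\sigma_v}{\sigma T^{3/2}},
\]
and the two profits change places at $\kappa=(1+o(1))\,\kappa^*(N/4)^{3/8}$.

Several papers study market makers who do not price at the fair value. Bondarenko (2001) considers an oligopoly in discrete time. Kim, Choi and Lim (2026), whose work is the closest to ours in aim, prove uniqueness of the linear equilibrium in such a model and convergence, with rates, as auctions become frequent. Their markup depends only on the current order, and in their limit information is revealed at Kyle's constant rate. \c Cetin and Danilova (2016) and Back, Cocquemas, Ekren and Lioui (2021) study risk averse market makers in continuous time. They find mean reverting inventories and reduced liquidity, which resembles our limit for $\kappa<\kappa^*$. Lehalle, Neuman and Shlomov (2021) find phase transitions of another kind in one period with a bid-ask spread.

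Other limits of sequential auctions are found in Kyle (1985), Choi and Larsen (2026), and Caldentey and Stacchetti (2010). The last paper also has two regimes separated by an endogenous date, but there information is revealed from the start.

Our approach to the finite model is Kyle's backward recursion, with the market maker's position as a second state variable. The fee introduces a price scale, so this recursion cannot be solved once and then rescaled. The main step is to show that in the limit it behaves like a process reflected at zero, and to control it uniformly in the size of the fee.

Section 2 gives the model and Section 3 the recursion. The equilibria are found in Section 4 and their limit in Section 5. Section 6 locates the fee at which the market maker wins. Section 7 contains numbers and a comparison with Aase and \O ksendal (2019). Section 8 lists open problems, and Section 9 concludes. The proofs are in three appendices.

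\section{The Model}

The value $\tilde v$ of an asset is normal with mean $\mu$ and variance $\sigma_v^2>0$. A risk neutral insider knows it at time zero, and it is announced after trading ends at time $T$. Auctions are held at $t_n=nT/N$, $n=1,\dots,N$. The noise orders $\Delta z_n$ are normal with mean zero and variance
\[
s=\sigma^2T/N,
\]
and are independent of each other and of $\tilde v$. The insider orders $\Delta x_n$, and the market maker sees $\Delta y_n=\Delta x_n+\Delta z_n$, with $y_0=0$. A \emph{strategy} specifies each $\Delta x_n$ as a measurable function of $(\tilde v,y_1,\dots,y_{n-1})$, with $E(\Delta x_n)^2<\infty$.

The \emph{fee schedule} is a continuous, non-increasing function $k$ on $[0,T]$ with $k(T)=0$. We write $k_n=k(t_n)$ and $\delta_n=k_{n-1}-k_n\ge0$. The price is
\begin{equation}\label{price}
p_n=m_n+k_ny_n ,
\end{equation}
where the fair value $m_n$ is a function of $(y_1,\dots,y_n)$, and $m_0=\mu$. The expected profits of the insider and the market maker are
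\[
J^I=E\sum_{n=1}^N(\tilde v-p_n)\Delta x_n,\qquad
J^M=E\sum_{n=1}^N(p_n-\tilde v)\Delta y_n .
\]

A \emph{linear equilibrium} consists of an affine strategy and affine functions $m_n$ such that
\begin{itemize}
\item[(i)] given the functions $m_n$, the strategy maximizes $J^I$ among all strategies;
\item[(ii)] given the strategy, $m_n=E(\tilde v\,|\,y_1,\dots,y_n)$.
\end{itemize}
Both may depend on the whole history. For $k=0$ this is Kyle's definition.

\section{Some basic analysis}

\subsection{The fair value}

An affine strategy can be written $\Delta x_n=\beta_n(\tilde v-m_{n-1})+a_n$, where $a_n$ is affine in $y_1,\dots,y_{n-1}$. Let $\gamma_n=E(\tilde v-m_n)^2$ and $g_n=\gamma_n/s$. By the projection theorem for normal variables, condition (ii) says that
\begin{equation}\label{filter}
m_n=m_{n-1}+\ell_n(\Delta y_n-a_n),\qquad \ell_n=\beta_ng_n,\qquad
\frac1{g_n}=\frac1{g_{n-1}}+\beta_n^2 .
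\end{equation}
Put $\rho_n=g_n/g_{n-1}=1-\ell_n\beta_n$. The innovations $\Delta y_n-a_n$ are independent, with variances $s/\rho_n$. The price impact of an order is $\lambda_n=\ell_n+k_n$, of which $\ell_n$ is due to information.

\subsection{A backward recursion}

Choose $g_N>0$ and set $A_N=D_N=0$, $R_N=1$. For $n=N,\dots,1$ let $\ell_n$ be the root in $(0,\sqrt{g_n})$ of
\begin{equation}\label{R1}
R_n=\ell_nA_n+\ell_n\,\frac{k_n+D_n+\ell_nR_n}{g_n-\ell_n^2}.
\end{equation}
With $\beta_n=\ell_n/g_n$, $\rho_n=1-\ell_n^2/g_n$ and $\lambda_n=\ell_n+k_n$, define
\begin{equation}\label{R2}
Q_n=\frac{k_n+D_n+\ell_nR_n}{\rho_n},\qquad r_n=\frac{\lambda_n}{\rho_nQ_n},\qquad c_n=1-r_n,
\end{equation}
\begin{equation}\label{R3}
\begin{aligned}
g_{n-1}&=g_n/\rho_n=g_n+\ell_n^2/\rho_n, & A_{n-1}&=A_n+\beta_n^2Q_n,\\
R_{n-1}&=r_nR_n, & D_{n-1}&=\delta_n+k_nc_n^2+r_n^2D_n .
\end{aligned}
\end{equation}
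By induction $A_n,D_n\ge0$ and $R_n>0$. The right side of \eqref{R1} increases strictly from $0$ to $\infty$, so the root exists, is unique, and depends continuously on $g_N$. The recursion makes sense for any numbers $k_0\ge\dots\ge k_N=0$.

Multiplying all prices by a constant $b>0$ maps solutions to solutions. It multiplies $k,\ell,\lambda,D,Q$ by $b$ and $g$ by $b^2$, divides $A$ and $\beta$ by $b$, and leaves $R,r,c,\rho$ unchanged.

\section{The insider's problem}

\begin{theorem}\label{T1}
For every $N$ and every fee schedule there is a linear equilibrium. The linear equilibria correspond exactly to the solutions of \eqref{R1}--\eqref{R3} with $sg_0=\sigma_v^2$, through
\begin{equation}\label{strategy}
\Delta x_n=\beta_n(\tilde v-m_{n-1})-c_ny_{n-1},\qquad
m_n=m_{n-1}+\ell_n(\Delta y_n+c_ny_{n-1}).
\end{equation}
The profits satisfy
\begin{equation}\label{profits}
J^I+J^M=s\sum_{n=1}^N\lambda_n,\qquad
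J^I-J^M=s\Big(A_0g_0-\sum_{n=1}^N(Q_n-\lambda_n)\Big).
\end{equation}
\end{theorem}
\noindent\underline{Proof:} See Appendix 1.
\medskip

The two terms of the order in \eqref{strategy} are the insider's two activities. She trades on her information with intensity $\beta_n$, and she takes over the fraction $c_n$ of the market maker's position. The market maker foresees the second term and learns nothing from it.

We do not claim that the linear equilibrium is unique. The results below hold for all of them.

\section{The limit of frequent trading}

Since $k$ is continuous and $k(T)=0$, there is exactly one $\Lambda>0$ with
\begin{equation}\label{water}
\sigma^2\int_0^T(\Lambda-k(t))_+^2\,dt=\sigma_v^2 .
\end{equation}
Let $\tau=\min\{t:k(t)\le\Lambda\}$, so that $0\le\tau<T$.

\begin{theorem}\label{T2}
Fix a fee schedule and choose any linear equilibrium for each $N$. As $N\to\infty$ the following hold.
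\begin{itemize}
\item[(a)] Uniformly for $t_n$ in compact subsets of $[0,T)$,
\[
\lambda_n-\max(\Lambda,k(t_n))\to0,\qquad
\gamma_n-\sigma^2\int_{t_n}^T(\Lambda-k(t))_+^2\,dt\to0 .
\]
\item[(b)] The profits converge to limits $\bar J^I,\bar J^M$ given by
\begin{equation}\label{limitprofits}
\bar J^I+\bar J^M=\sigma^2\int_0^T\max(\Lambda,k(t))\,dt,\qquad
\bar J^I-\bar J^M=\frac{\sigma_v^2}{\Lambda}.
\end{equation}
\item[(c)] We have $\sum_{t_n\le\tau}\delta_nE(y_{n-1}^2)\to0$. If $t_n\to t$ and $k(t)<\Lambda$, then $E(p_n-\mu-\Lambda y_n)^2\to0$.
\end{itemize}
\end{theorem}
\noindent\underline{Proof:} See Appendix 2.
\medskip

The intuition is as follows. As in Kyle (1985) and Back (1992), the insider spreads her informed trades over a period only if the price impact is constant on it. The informational part of the impact must then be $\Lambda-k(t)$. That part cannot be negative, so she waits while the fee rate alone exceeds $\Lambda$. Equation \eqref{water} says that her information is used up at time $T$.

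Let $\Pi=\sigma_v\sigma\sqrt T$ be the insider's limiting profit without fees. Multiplying the two equations in \eqref{limitprofits} gives
\begin{equation}\label{pyth}
(\bar J^I)^2\ge\Pi^2+(\bar J^M)^2,\quad\text{with equality if and only if }\tau=0 .
\end{equation}
In the limit, therefore, the fee never hurts the insider.

Now let $k(t)=\kappa(T-t)$ and $\chi=\kappa/\kappa^*$, where $\kappa^*=\sqrt3\,\sigma_v/(\sigma T^{3/2})$. If $\chi\le1$, then
\begin{equation}\label{low}
\tau=0,\qquad \Lambda=\frac{\kappa T}2+\Big(\frac{\sigma_v^2}{\sigma^2T}-\frac{\kappa^2T^2}{12}\Big)^{1/2},
\end{equation}
and $\bar J^M\le\bar J^I/2$, with equality at $\chi=1$. If $\chi>1$, then
\begin{equation}\label{high}
\begin{gathered}
\tau=T(1-\chi^{-2/3}),\qquad \Lambda=\kappa^*T\chi^{1/3},\\
\bar J^I=\frac{\Pi}{4\sqrt3}\big(3\chi+5\chi^{-1/3}\big),\qquad
\bar J^M=\frac{\Pi}{4\sqrt3}\big(3\chi+\chi^{-1/3}\big).
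\end{gathered}
\end{equation}
In this case part (c) says that the time average of $E(y^2)$ over $[0,\tau]$ tends to zero. Until time $\tau$ the insider takes the other side of the noise traders' whole position and reveals nothing. She has in effect become the market maker.

\section{How large a fee does the market maker need?}

By Theorem \ref{T2} no fixed fee puts the market maker ahead when trading is frequent enough. We now let the fee depend on $N$ in an arbitrary way.

\begin{theorem}\label{T3}
Let $k(t)=\kappa(T-t)$, and let $\Lambda(\kappa)$ be given by \eqref{low} and \eqref{high}. As $N\to\infty$, uniformly in $\kappa\ge0$ and in the choice of linear equilibrium,
\begin{equation}\label{gap}
J^I-J^M=(1+o(1))\,\frac{\sigma_v^2}{\Lambda(\kappa)}-\Big(\frac23+o(1)\Big)\frac{\kappa\sigma^2T^2}{\sqrt N}.
\end{equation}
Consequently, for each $\varepsilon\in(0,1)$ and all sufficiently large $N$, every linear equilibrium has
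\[
\begin{aligned}
J^M<J^I&\quad\text{if }\ \kappa\le(1-\varepsilon)\,\kappa^*(N/4)^{3/8},\\
J^M>J^I&\quad\text{if }\ \kappa\ge(1+\varepsilon)\,\kappa^*(N/4)^{3/8}.
\end{aligned}
\]
\end{theorem}
\noindent\underline{Proof:} See Appendix 3.
\medskip

The first term in \eqref{gap} is the insider's advantage from her information. The second is the market maker's advantage from trading with each noise order before she can react to it. It is proportional to the fee, but it decays like $N^{-1/2}$.

\section{Illustrations of the results}

\subsection{The two profits}

Aase and \O ksendal (2019) use $\sigma=0.2$, $\sigma_v=0.3$ and $T=10$. Then $\Pi=0.190$ and $\kappa^*=0.082$, so their range of fees contains both regimes. Table 1 evaluates the formulas of Section 5.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccc}
\hline\hline
$\kappa$ & 0 & .045 & .070 & .090 & .240\\
\hline
$\Lambda$ & .474 & .681 & .779 & .847 & 1.174\\
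$\tau$ & 0 & 0 & 0 & .59 & 5.11\\
$\bar J^I$ & .190 & .202 & .214 & .223 & .336\\
$\bar J^M$ & 0 & .070 & .098 & .117 & .259\\
\hline\hline
\end{tabular}
\caption{The limit of the linear equilibria for $k(t)=\kappa(T-t)$.}
\end{table}

\subsection{Comparison with the continuous-time formulation}

Aase and \O ksendal report that the market maker is ahead from about $\kappa=0.06$. Their formulation differs from ours in two ways. The insider is confined to orders $dx_t=\beta_t(\tilde v-p_t)dt$, so one intensity governs both of her activities. Also, the market maker's filter changes with $\beta$ when she optimizes, so she in effect commits to $\beta$.

Neither difference explains the opposite ranking. In their model $\gamma'=-\beta^2\gamma^2/\sigma^2$, and $V=E(y_t^2)$ solves $V'=\sigma^2-2k\beta V$ with $V(0)=0$. Their profit functionals are
\[
J^I=\int_0^T\beta(\gamma+k^2V)\,dt,\qquad J^M=\int_0^T(\beta k^2+\kappa)V\,dt .
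\]
Put $G=\int_0^T\beta\gamma\,dt$ and $H=\kappa\int_0^TV\,dt$. Then $J^I-J^M=G-H$, and integration by parts gives $J^I=G-H/2+\kappa\sigma^2T^2/4$. By the Cauchy--Schwarz inequality, $G=\sigma\int_0^T\sqrt{-\gamma'}\,dt\le\Pi$.

Kyle's intensity $\beta_t=\sigma\sqrt T/(\sigma_v(T-t))$ has $G=\Pi$. It makes $k\beta$ constant, so for $\kappa>0$ it has $V<\sigma^2/(2k\beta)$ and $H<\Pi/2$. Any intensity that serves the insider at least as well thus has $G-H/2>3\Pi/4$, and hence
\[
J^I-J^M=2(G-H/2)-G>\Pi/2 .
\]
An optimizing insider is therefore ahead in that formulation too. The numerical ranking in their paper is computed from its Theorem 1, where the term $k_t^2V(t)$ has the opposite sign to the one implied by the first order condition in its Appendix 1.

\section{Suggestions for further research}

We have not settled whether the linear equilibrium is unique for finite $N$, or whether nonlinear equilibria exist. It would be interesting to know what replaces \eqref{water} when $\tilde v$ is not normal. One could also add uninformed strategic traders who compete with the insider for the fee, or let the market maker choose the frequency of the auctions together with the fee.

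\section{Conclusions}

A fee on the accumulated order flow rewards anyone who trades against that flow. In the linear equilibria of the Gaussian model with frequent auctions, the insider shares the fee with the market maker and stays ahead of him. When the fee is high she also postpones her informed trading, so that price discovery starts late. Under the schedule $\kappa(T-t)$ the market maker wins only if $\kappa$ grows at least like $N^{3/8}$.

\section{Appendix 1.\\ Proof of Theorem 1 by dynamic programming}

Define the quadratic forms
\[
W_n(\eta,y)=\tfrac12A_n\eta^2-(1-R_n)\eta y+\tfrac12(k_n-D_n)y^2 .
\]
Take a linear equilibrium, with the notation of Section 3.1. We show by backward induction that its coefficients obey the recursion, and that after auction $n$, for every history, the largest expected remaining profit is
\begin{equation}\label{value}
W_n(\tilde v-m_n,y_n)+s\sum_{i>n}W_i(-\ell_i,1)
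\end{equation}
and is attained by the equilibrium strategy. This is clear for $n=N$, since $W_N=0$.

Assume the claim for $n$, drop the subscript $n$, and put $\eta=\tilde v-m_{n-1}$ and $y=y_{n-1}$. If the insider orders $a+u$ and then continues optimally, she expects $F(u)+s\sum_{i\ge n}W_i(-\ell_i,1)$, where
\[
F(u)=\big(\eta-\ell u-k(y+a+u)\big)(a+u)+W_n(\eta-\ell u,\,y+a+u).
\]
Differentiation gives
\[
F'(u)=(R-\ell A)\eta+\lambda y-(k+D+\ell R)(y+a)-Qu,
\]
where for the moment $Q$ denotes
\begin{equation}\label{Qdef}
Q=2\lambda-2W_n(-\ell,1)=k+D+2\ell R-\ell^2A .
\end{equation}

The choice $u=\beta\eta$ maximizes $F$ almost surely, since otherwise a bounded change of the $n$th order would be profitable. The vector $(\eta,y_1,\dots,y_{n-1})$ is non-degenerate normal, so the affine identity $F'(\beta\eta)=0$ holds for every history. Hence
\begin{equation}\label{foc}
Q\ge0,\qquad R-\ell A=\beta Q,\qquad (k+D+\ell R)(y+a)=\lambda y .
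\end{equation}
If $\ell\le0$, then $\beta\le0$ by \eqref{filter}, and $R-\ell A>0\ge\beta Q$, a contradiction. So $\ell>0$. Now \eqref{Qdef} and \eqref{foc} give $\rho Q=k+D+\ell R>0$. Thus $Q$ is as in \eqref{R2}, the second relation in \eqref{foc} is \eqref{R1}, and the third says $a=-cy$. The maximum of $F$ is
\[
F(0)+\tfrac12Q\beta^2\eta^2=-(\eta-kry)cy+W_n(\eta,ry)+\tfrac12Q\beta^2\eta^2 .
\]
Comparing coefficients with \eqref{R3}, this equals $W_{n-1}(\eta,y)$. The induction is complete.

Conversely, take a solution with $sg_0=\sigma_v^2$. It satisfies \eqref{filter}, which gives condition (ii). It satisfies \eqref{foc} with $Q>0$ and $a=-cy$, so the same induction gives condition (i).

By \eqref{R1}, $R_n\ge\ell_n^2R_n/(g_n-\ell_n^2)$, that is, $\rho_n\ge1/2$. So $g_N\le g_0\le2^Ng_N$. Since $g_0$ is continuous in $g_N$, some $g_N$ gives $sg_0=\sigma_v^2$.

Finally, $J^I+J^M=E\sum(p_n-\tilde v)\Delta z_n=s\sum\lambda_n$. By \eqref{value} and \eqref{Qdef}, $J^I=\frac12A_0\sigma_v^2+s\sum(\lambda_n-Q_n/2)$. These two formulas give \eqref{profits}. $\square$

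\section{Appendix 2.\\ Proof of Theorem 2}

For any solution of the recursion and $1\le n\le N$ put
\[
h_n=\frac{\ell_n}{R_n},\quad e_n=D_n-\ell_n(1-R_n),\quad
w_n=\ell_n+e_n=D_n+\ell_nR_n,\quad \theta_n=\frac{k_n}{k_n+w_n}.
\]
Then $e_N=0$, $w_n>0$ and $0\le\theta_n<1$. By \eqref{R2},
\begin{equation}\label{ce}
\rho_nQ_n=\lambda_n+e_n=k_n+w_n,\quad c_n=\frac{e_n}{\lambda_n+e_n},\quad
Q_n-\lambda_n=e_n+\frac{\ell_n^2Q_n}{g_n}.
\end{equation}

\begin{lemma}\label{L1}
Every solution has $g_N=2\ell_N^2$ and $A_{N-1}=1/(2\ell_N)$, and satisfies
\[
\begin{gathered}
0<R_n\le1,\qquad 0\le D_n\le k_n,\qquad (1-R_n)^2\le A_nk_n,\\
\rho_n\ge\tfrac12,\qquad 0<Q_n\le2\lambda_n,\qquad \ell_n\le h_n\le2\ell_N,
\end{gathered}
\]
\begin{align}
1/h_n&=A_n+Q_n/g_n=A_{n-1}+Q_n/g_{n-1},\label{h}\\
D_{n-1}&=\delta_n+k_nc_n+h_nR_{n-1}(1-R_{n-1}).\label{D}
\end{align}
For $n\ge2$,
\begin{equation}\label{e}
e_{n-1}=\delta_n+\zeta_n+\theta_ne_n=\delta_n+\zeta_n+e_n-c_nw_n,
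\end{equation}
where $\zeta_n=h_nh_{n-1}R_{n-1}(1-R_{n-1})(Q_{n-1}-Q_n)/g_{n-1}$.
\end{lemma}

\begin{proof}
The values at $N$ follow from \eqref{R1}--\eqref{R3}, and $\rho_n\ge1/2$ was shown above. If $R_n\le1$, then
\[
R_{n-1}=\frac{k_nR_n+\ell_nR_n}{k_n+D_n+\ell_nR_n}\le1 .
\]
In Appendix 1 we have $W_{n-1}(\eta,y)=\max F\ge F(-a)=W_n(\eta+\ell a,y)$. So all the forms $W_n$ are non-negative. This gives $D_n\le k_n$, $(1-R_n)^2\le A_nk_n$ and, by \eqref{Qdef}, $Q_n\le2\lambda_n$.

The first equality in \eqref{h} is \eqref{R1}, and the second follows from $\beta_n^2=1/g_n-1/g_{n-1}$. Hence $h_n\le1/A_{n-1}\le1/A_{N-1}=2\ell_N$.

By \eqref{R2}, $r_nD_n=k_nc_n+\ell_n(1-R_{n-1})$. Insert this in \eqref{R3} and use $r_n\ell_n=h_nR_{n-1}$ to get \eqref{D}. Subtracting $\ell_{n-1}(1-R_{n-1})$ gives \eqref{e}, because $k_nc_n=\theta_ne_n=e_n-c_nw_n$ by \eqref{ce}, and $1/h_{n-1}-1/h_n=(Q_{n-1}-Q_n)/g_{n-1}$ by \eqref{h}.
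\end{proof}

Below, $C$ denotes positive constants that do not depend on $n$ or $N$ and may change from line to line.

\begin{lemma}\label{L2}
Consider solutions along a sequence $N\to\infty$. Suppose that $\ell_N$ is bounded above and away from zero, and that $\max_n|k_n-f(n/N)|\to0$ for a continuous function $f$ on $[0,1]$. Put $L=1/A_0$. Then, for large $N$, $1/C\le L\le2\ell_N$, and:
\begin{itemize}
\item[(i)] $g_n\ge(N-n+1)/C$ and $|h_n-L|+(1-\rho_n)\le C/(N-n+1)$;
\item[(ii)] $\max_n|e_n|\le C\xi^{1/3}$, where $\xi=\max_n\big(\delta_n+\sqrt{k_{n-1}}/(N-n+1)\big)\to0$;
\item[(iii)] for each $\alpha\in(0,1)$, $\zeta_n=o(1/N)$ uniformly in $2\le n\le(1-\alpha)N$;
\item[(iv)] $LR_n=(L-k_n)_++o(1)$ uniformly in $1\le n\le N$;
\item[(v)] $g_n/N=\int_{n/N}^1(L-f)_+^2+o(1)$ uniformly in $n$, and $\sum_n|Q_n-\lambda_n|=o(N)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{L1}, $Q_n\le C$. Since $A_{n-1}-A_n=Q_n(1/g_n-1/g_{n-1})$, we have $0\le A_0-A_n\le C/g_n$. Taking $n=N$ and using $A_0\ge A_{N-1}$ gives the bounds on $L$. By \eqref{h}, $h_n\ge1/C$ and $|h_n-L|\le C/g_n$. Also $1-\rho_n=\ell_n^2/g_n\le C/g_n$.

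Next, $1-R_n\le C\sqrt{k_n}$ and $f(1)=0$. So $R_n\ge1/2$ on a fixed final fraction of the auctions, and there $g_{n-1}-g_n\ge h_n^2R_n^2\ge1/C$. As $g_n$ decreases in $n$ and $g_N\ge1/C$, (i) follows. We also note that $\lambda_n\ge1/C$, since either $R_n\ge1/2$ or $k_n\ge1/C$.

(ii) The continuity of $f$ and $f(1)=0$ give $\xi\to0$, and (i) gives $\delta_n+|\zeta_n|\le C\xi$. We claim that $w_n\ge e_n^2/C$. If $e_n\ge0$, this holds because $w_n\ge e_n$ and $e_n\le k_n\le C$. If $e_n<0$, then $|e_n|\le\ell_n$ and $w_n\ge\ell_nR_n=\ell_n^2/h_n$. Since $k_n+w_n\le C$, it follows that $\theta_n\le1-e_n^2/C$, and \eqref{e} gives
\[
|e_{n-1}|\le|e_n|-|e_n|^3/C+C\xi .
\]
Starting from $e_N=0$, induction yields $|e_n|\le(C^2\xi)^{1/3}+C\xi$.

(iii) By (ii) and \eqref{ce}, $c_n\to0$ uniformly, and so does $R_n-R_{n-1}=c_nR_n$. For $n\le n^*:=\lfloor(1-\alpha)N\rfloor$, (i) and \eqref{ce} give $Q_n=k_n+LR_n+o(1)$. Thus $Q_{n-1}-Q_n=o(1)$, while $g_{n-1}\ge\alpha N/C$.

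(iv) Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Summing \eqref{e} and using (ii) and (iii),
\begin{equation}\label{sum}
\sum_{a<n\le b}c_nw_n=k_a-k_b+o(1)\quad\text{uniformly in }1\le a\le b\le n^* .
\end{equation}
Taking negative parts in \eqref{e} gives
\[
e_{n-1}^-\le\theta_ne_n^-+|\zeta_n|=e_n^--c_n^-w_n+|\zeta_n| .
\]
So $\sum_{1<n\le n^*}c_n^-w_n=o(1)$, and by \eqref{sum}, $\sum_{1<n\le n^*}|c_n|w_n\le C$.

Put $u_n=LR_n$. Then $u_n-u_{n-1}=c_nu_n$, and $w_n=u_n+o(1)$ for $n\le n^*$. Where $u_n\ge\varepsilon$, the ratio $u_n/w_n$ tends to one uniformly. Therefore \eqref{sum} implies
\begin{equation}\label{conserve}
u_a+k_a=u_b+k_b+o(1)\quad\text{if }u_n\ge\varepsilon\text{ for all }a<n\le b,
\end{equation}
again uniformly in $1\le a\le b\le n^*$.

For $n\ge n^*$ the bound $1-R_n\le C\sqrt{k_n}$ gives
\[
|u_n-(L-k_n)|\le\omega+o(1),\qquad \omega=C\sqrt{f(1-\alpha)},
\]
with $C$ independent of $\alpha$ and $\varepsilon$. Let $n_0$ be the largest index in $[1,n^*]$ with $u_{n_0}<\varepsilon$, or $n_0=1$ if there is none. By \eqref{conserve} the last estimate extends to all $n\ge n_0$. Since $u_n>0$, it remains true with $(L-k_n)_+$ in place of $L-k_n$.

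Now let $1\le n<n_0$. Then $(L-k_n)_+\le(L-k_{n_0})_+\le\varepsilon+\omega+o(1)$. Moreover $u_n\le\varepsilon+o(1)$. Indeed, if $u_n\ge\varepsilon$, let $b+1\le n_0$ be the first later index with $u_{b+1}<\varepsilon$. By \eqref{conserve} and $k_n\ge k_b$,
\[
u_n\le u_b+o(1)=u_{b+1}+o(1)\le\varepsilon+o(1).
\]
Altogether $\max_n|u_n-(L-k_n)_+|\le\varepsilon+\omega+o(1)$. Let $N\to\infty$, and then $\varepsilon,\alpha\to0$.

(v) Apply (i) and (iv) to $g_n=g_N+\sum_{i>n}h_i^2R_i^2/\rho_i$. Apply (i) and (ii) to the last identity in \eqref{ce}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In equilibrium $g_0=N\sigma_v^2/(\sigma^2T)$. Lemma \ref{L1} gives $g_0\le(2+8N)\ell_N^2$, so $\ell_N\ge1/C$. Suppose that $\ell_N\to\infty$ along a subsequence. After dividing all prices by $\ell_N$, Lemma \ref{L2} applies with $f=0$. It gives $g_0/\ell_N^2\ge N/C$, a contradiction.

So Lemma \ref{L2} applies with $f(u)=k(uT)$. By (v) with $n=0$, every limit point of $L$ solves \eqref{water}, and hence $L\to\Lambda$. Part (a) follows from (i), (iv) and (v), since $\lambda_n=h_nR_n+k_n$. Part (b) follows from \eqref{profits}, part (a), (v) and the boundedness of $\lambda_n$.

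For (c), let $I_n$ be the innovation, so that $y_n=r_ny_{n-1}+I_n$ and $E(I_n^2)\le2s$. With $V_n=E(y_n^2)$ we have $r_n^2V_{n-1}\ge V_n-2s$. By \eqref{R3},
\[
D_{n-1}V_{n-1}\ge\delta_nV_{n-1}+D_nV_n-2sD_n .
\]
As $V_0=0$, summation gives $\sum_{t_n\le\tau}\delta_nV_{n-1}\le2s\sum_{t_n\le\tau}D_n$. The sums run over $n\ge1$ and are empty if $\tau=0$. Otherwise $k_n\ge\Lambda$ in them, so $D_n\le|e_n|+\ell_n\to0$ uniformly.

Finally, $R_ny_n=\sum_{i\le n}R_iI_i$ and $m_n-\mu=\sum_{i\le n}h_iR_iI_i$. By (i), $E(m_n-\mu-LR_ny_n)^2\le Cs$. If $t_n\to t$ and $k(t)<\Lambda$, then $R_n\to1-k(t)/\Lambda>0$. So $V_n$ is bounded and $LR_n+k_n\to\Lambda$, and the last claim follows from \eqref{price}.
\end{proof}

\section{Appendix 3.\\ Proof of Theorem 3}

All three terms in \eqref{gap} are proportional to the price scale. For each equilibrium we may therefore choose the unit so that $\ell_N=1$. Then $\ell_n\le2R_n\le2$ and $g_n\ge2$.

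Let $\delta=\kappa T/N$ in this unit. We count auctions from the end and write $X[j]=X_{N-j}$ for any sequence $X$, so that $k[j]=j\delta$. After division by $s$, \eqref{gap} becomes
\begin{equation}\label{goal}
A_0g_0-\sum_{0\le j<N}(Q[j]-\lambda[j])=\frac{g_0}{\Lambda}-\frac23\delta N^{3/2}
+o\Big(\frac{g_0}\Lambda+\delta N^{3/2}\Big),
\end{equation}
where $\int_0^N(\Lambda-\delta u)_+^2\,du=g_0$. For $\delta>0$ we have $\Lambda\ge(3\delta g_0)^{1/3}$, with equality if the right side is at most $N\delta$.

The next lemma controls the auctions in which the fee rate is high.

\begin{lemma}\label{L3}
Let $1\le j_1<N$ satisfy $j_1\delta\ge2$ and $R[j_1]\le\delta\sqrt{j_1}/4$. Put $S=j_1^2R[j_1]$. Then, with an absolute constant $C$,
\[
0\le g_0-g[j_1]\le CS,\qquad 0\le A_0-A[j_1]\le C\delta S,
\]
\[
\Big|\sum_{j_1\le j<N}\big(Q[j]-\lambda[j]-\delta\sqrt j\big)\Big|
\le C\big(\delta N+\sqrt N(j_1\delta+S)+\delta S\big).
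\]
\end{lemma}

\begin{proof}
Let $q_j=D[j]/\delta$ and $\phi_j(q)=jq/(j+q)$, an increasing function of $q\ge0$. The minimum over $c$ of $kc^2+D(1-c)^2$ is $kD/(k+D)$. So \eqref{R3} gives $q_1=1$ and $q_{j+1}\ge1+\phi_j(q_j)$ for $j\ge1$. Since
\[
1+\phi_j(\sqrt j)=\sqrt j+\frac1{\sqrt j+1}\ge\sqrt{j+1},
\]
we obtain $q_j\ge\sqrt j$ for all $j$.

Suppose that $j_1\le j<N$ and $R[j]\le R[j_1]$. Then
\[
e[j]\ge\delta\sqrt j-2R[j]\ge\delta\sqrt j/2,\qquad \lambda[j]\le j\delta+2\le2j\delta .
\]
Hence $1/r[j]=1+e[j]/\lambda[j]\ge1+1/(4\sqrt j)\ge\exp(1/(5\sqrt j))$. By induction these bounds hold for all $j_1\le j<N$, and
\[
R[j]\le R[j_1]\exp\big(-\tfrac25(\sqrt j-\sqrt{j_1})\big),\qquad \sum jR[j]\le CS .
\]
Here and below the sums run over $j_1\le j<N$.

We have $\ell[j]^2\le4R[j]$ and $Q[j]\le4j\delta$. With \eqref{R3} this gives the bounds on $g_0$ and $A_0$. With \eqref{ce} and $|e[j]-D[j]|\le2R[j]$ it gives
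\[
\sum\big|Q[j]-\lambda[j]-\delta q_j\big|\le C(1+\delta)S .
\]

It remains to bound $q_j$ from above. As $0\le e[j]\le D[j]$, we have $k[j]c[j]\le\delta\phi_j(q_j)$. So \eqref{D} gives
\[
q_{j+1}\le1+\phi_j(q_j)+2R[j]/\delta .
\]
Now $\phi_j(\sqrt j+1)\le\sqrt j$, and $\phi_j'\le(1+1/\sqrt j)^{-2}\le1-1/(2\sqrt N)$ on $[\sqrt j,\infty)$. Thus $b_j=(q_j-\sqrt j-1)_+$ satisfies
\[
b_{j+1}\le\Big(1-\frac1{2\sqrt N}\Big)b_j+\frac{2R[j]}\delta,\qquad b_{j_1}\le j_1 .
\]
Summation gives $\delta\sum b_j\le2\sqrt N(j_1\delta+CS)$. Since $0\le q_j-\sqrt j\le1+b_j$, the lemma follows.
\end{proof}

To prove \eqref{goal} uniformly, take any sequence of fees and equilibria with $N\to\infty$. It suffices to prove \eqref{goal} along a subsequence, so we may assume that one of three cases occurs.

\medskip\noindent\emph{Case 1: $N\delta\to K<\infty$.} Lemma \ref{L2} applies with $f(u)=K(1-u)$, and we may assume that $L$ converges. By (v),
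\[
\int_0^1(\Lambda-N\delta u)_+^2\,du=\frac{g_0}N=\int_0^1(L-Ku)_+^2\,du+o(1).
\]
So $\Lambda$ and $L$ have the same positive limit. Thus $A_0g_0=(1+o(1))g_0/\Lambda$, which is of order $N$. The sum in \eqref{goal} is $o(N)$ by (v), and $\delta N^{3/2}=O(\sqrt N)$.

\medskip\noindent\emph{Case 2: $\delta$ is bounded away from zero.} Since $R\le1$, Lemma \ref{L3} applies with a fixed $j_1$, and $S=O(1)$. For $j<j_1$ both $Q[j]$ and $\lambda[j]$ are $O(\delta)$, so $g[j_1]=O(1)$ and $A[j_1]=O(\delta)$. Hence $g_0=O(1)$, and both $A_0g_0$ and $g_0/\Lambda$ are $O(\delta)$. The sum in \eqref{goal} is $\frac23\delta N^{3/2}+O(\delta N)$.

\medskip\noindent\emph{Case 3: $\delta\to0$ and $N\delta\to\infty$.} The last $N'=\lceil5/\delta\rceil$ steps of the recursion form a solution for $N'$ auctions. Lemma \ref{L2} applies to it with $f(u)=5(1-u)$, $\xi\le2\sqrt\delta$ and $L=1/A[N']\in[1/C,2]$. Put $j_1=N'-1$ and $j_0=\lceil3/\delta\rceil$. By (ii), (iii) and (iv), uniformly in $j$,
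\[
|e[j]|\le C\delta^{1/6}\quad(j\le j_1),\qquad
R[j]=o(1),\quad \zeta[j]=o(\delta)\quad(2/\delta\le j<j_1).
\]
On the latter range \eqref{e} gives $e[j+1]\ge\delta/2+\min(e[j],0)$. So $e[j]$ becomes non-negative within $O(\delta^{-5/6})$ steps and stays so. In particular $0\le c[j]<1$ for $j_0\le j<j_1$. Summing \eqref{e} over these $j$,
\[
\sum c[j]\,(\ell[j]+e[j])=2+o(1),
\]
while
\[
\sum c[j]\ell[j]\le2\sum(R[j]-R[j+1])\le2R[j_0]=o(1).
\]
It follows that $\sum c[j]\ge\delta^{-1/6}/C$, and so
\[
R[j_1]\le\exp(-\delta^{-1/6}/C).
\]

Lemma \ref{L3} therefore applies, with $S=o(1)$. Since $g[j_1]\le g[N']\le g_0$ and $A[j_1]\le A[N']\le A_0$, that lemma and (v) give
\[
A_0=1/L+o(1),\qquad \delta g_0=L^3/3+o(1).
\]
Hence $\Lambda=(3\delta g_0)^{1/3}=L+o(1)$, and $A_0g_0=(1+o(1))g_0/\Lambda$, which is of order $1/\delta$.

The sums over $j<j_1$ of $|Q[j]-\lambda[j]|$ and of $\delta\sqrt j$ are both $o(1/\delta)$, the first by (v). The error in Lemma \ref{L3} is $O(\delta N+\sqrt N)=o(\delta N^{3/2})$. As $\sum_{j<N}\sqrt j=\frac23N^{3/2}+O(\sqrt N)$, we obtain \eqref{goal}.

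\medskip
This proves \eqref{gap}. By \eqref{high}, the ratio of $\frac23\kappa\sigma^2T^2/\sqrt N$ to $\sigma_v^2/\Lambda(\kappa)$ equals
\[
\frac{2\chi^{4/3}}{\sqrt N}=\Big(\frac{\kappa}{\kappa^*(N/4)^{3/8}}\Big)^{4/3}\qquad\text{for }\kappa\ge\kappa^*,
\]
and it is at most $2/\sqrt N$ for $\kappa\le\kappa^*$. The second statement of the theorem follows. $\square$

\section*{References}

\begin{description}
\item Aase, K. K., and F. Gjesdal (2016). Insider trading with non-fiduciary market makers. Discussion Paper 2016/8, Norwegian School of Economics.
\item Aase, K. K., and B. \O ksendal (2019). Strategic insider trading equilibrium with a non-fiduciary market maker. arXiv:1908.08777.
\item Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.
\item Back, K., F. Cocquemas, I. Ekren and A. Lioui (2021). Optimal transport and risk aversion in Kyle's model of informed trading. arXiv:2006.09518.
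\item Bondarenko, O. (2001). Competing market makers, liquidity provision, and bid-ask spreads. \emph{Journal of Financial Markets} 4, 269--308.
\item Caldentey, R., and E. Stacchetti (2010). Insider trading with a random deadline. \emph{Econometrica} 78, 245--283.
\item \c Cetin, U., and A. Danilova (2016). Markovian Nash equilibrium in financial markets with asymmetric information and related forward-backward systems. \emph{Annals of Applied Probability} 26, 1996--2029.
\item Choi, J. H., and K. Larsen (2026). Existence and convergence of discrete-time Kyle models with multiple insiders. arXiv:2607.15057.
\item Kim, S., J. H. Choi and B. H. Lim (2026). Oligopolistic Kyle models: discrete-time limits and continuous-time admissibility. arXiv:2612.25661.
\item Kyle, A. S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1335.
\item Lehalle, C.-A., E. Neuman and S. Shlomov (2021). Phase transitions in Kyle's model with market maker profit incentives. arXiv:2103.04481.
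\end{description}

\end{document}
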